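# The smoothness needed for simultaneous approximation by neural networks on arbitrary compact sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

Theorems on simultaneous approximation by feed-forward neural networks (FNNs) are often stated for a compact set $K$, while their proofs use values of the function outside $K$. We determine how much smoothness is needed when the function is given on $K$ alone. If the function and its derivatives satisfy Taylor's formula of order $k$ at each point, with no uniformity, then FNNs approximate all derivatives up to order $k$, whatever $K$ is. For every $k\ge2$ and every dimension $d\ge2$, the order of the Taylor condition cannot be lowered by any amount, even for functions that are infinitely differentiable on $K$. We also show that no rate of convergence can be guaranteed, for any activation function.

## 1. Introduction

We begin with notation. Let $K\subset\mathbb R^d$ be compact, and write $\|g\|_K=\sup_K|g|$. We use the usual multi-index notation, with unit multi-indices $\mathbf e_1,\dots,\mathbf e_d$.

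A *$k$-jet* on $K$ is a family $F=(f_\alpha)_{|\alpha|\le k}$ of continuous functions on $K$. For $X,Y\in K$, its Taylor polynomials and remainders are
$$
P_X(Y)=\sum_{|\alpha|\le k}\frac{f_\alpha(X)}{\alpha!}(Y-X)^\alpha,\qquad R_\alpha(X,Y)=f_\alpha(Y)-D^\alpha P_X(Y).
$$
We write $F\in C^k(K)$ if each $f_\alpha$ with $|\alpha|<k$ is differentiable at every $X\in K$, in the sense that
$$
f_\alpha(Y)=f_\alpha(X)+\sum_{i=1}^d f_{\alpha+\mathbf e_i}(X)(y_i-x_i)+o(\|Y-X\|),\qquad K\ni Y\to X .
$$
If $K$ is the closure of its interior, then $f=f_0$ determines such a jet. We then write $f\in C^k(K)$, and $f\in C^\infty(K)$ if this holds for all $k$.

For $0<s\le k$, the *Taylor condition of order $s$* is that for each fixed $X\in K$ and all $|\alpha|<s$,
$$
R_\alpha(X,Y)=o(\|Y-X\|^{s-|\alpha|}),\qquad K\ni Y\to X. \tag{$T_s$}
$$
Condition $(T_k)$ implies $F\in C^k(K)$. The two are equivalent when $k=1$ or when $K$ is convex.

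For an activation function $\varphi:\mathbb R\to\mathbb R$, let $\mathcal N_{\varphi,n}$ consist of the FNNs
$$
N(X)=\sum_{j=1}^n c_j\varphi(W_j\cdot X+b_j),\qquad c_j,b_j\in\mathbb R,\quad W_j\in\mathbb R^d .
$$

Simultaneous approximation by these networks goes back to Hornik, Stinchcombe and White [1]. We use the following density theorem (Li [2]; see also [3, Theorem 4.1]). If $\varphi\in C^k(\mathbb R)$ is not a polynomial, then for every $g\in C^k(\mathbb R^d)$, compact $K$ and $\varepsilon>0$, some FNN $N$ satisfies
$$
\max_{|\alpha|\le k}\|D^\alpha g-D^\alpha N\|_K<\varepsilon. \tag{1}
$$
Attali and Pagès [4] estimated the error. Xie and Cao [5] improved their estimate to $n^{-(k-|\alpha|)/d}$ times a modulus of continuity of the $k$th derivatives.

Theorem 3.3 of [5] is stated for an arbitrary compact set $K$ and $f\in C^k(K)$. Its proof encloses $K$ in a cube, so it applies to functions that extend smoothly to that cube. By Whitney's theorem [6], these are the functions for which $(T_k)$ holds *uniformly* in $X$. An inward cusp in $K$ is enough to destroy this uniformity. This suggests a question: *how much smoothness, measured on $K$ alone and one point at a time, does simultaneous approximation need?*

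The closest earlier work is that of Frerick, Loosveldt and Wengenroth [7]. Using Smirnov's decomposition of vector measures into curves [8], they proved that smooth functions are dense in $C^1(K)$ for every compact $K$. Together with (1), this answers the question for $k=1$. They also present an example of Sauter which shows that differentiability at interior points alone is not enough. For higher orders there are density theorems in integral seminorms on simply connected planar domains [9], but we know of none for non-extendable functions on general compact sets.

We answer the question for all orders. Our main result is as follows.

*Suppose that $d\ge2$, $k\ge2$, $0<s\le k$, and $\varphi\in C^k(\mathbb R)$ is not a polynomial. Then FNNs simultaneously approximate every $F\in C^k(K)$ satisfying $(T_s)$, on every compact $K\subset\mathbb R^d$, if and only if $s=k$.*

Section 2 proves sufficiency. For $k=1$ this gives a short proof of the theorem of [7] without Smirnov's decomposition. Section 3 proves necessity, and finds the critical exponent for the growth of the $k$th derivatives of the approximants. Section 4 shows that the convergence in Section 2 can be arbitrarily slow. In particular, extendability cannot be dropped from [5, Theorem 3.3].

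## 2. Simultaneous approximation under the Taylor condition

The proof combines duality with a category argument of the kind used for the Looman–Menchoff theorem.

**Theorem 2.1.** Suppose that $K\subset\mathbb R^d$ is compact, $k\ge1$, and $\varphi\in C^k(\mathbb R)$ is not a polynomial. If a $k$-jet $F$ on $K$ satisfies $(T_k)$, then for every $\varepsilon>0$ there is an FNN $N$ such that
$$
\max_{|\alpha|\le k}\|f_\alpha-D^\alpha N\|_K<\varepsilon .
$$

**Proof.** For $g\in C^\infty(\mathbb R^d)$, let $Jg=(D^\alpha g|_K)_{|\alpha|\le k}$. By (1), it suffices to show that $F$ is a uniform limit of such jets. Let
$$
\Lambda(G)=\sum_{|\alpha|\le k}\int_K g_\alpha\,d\mu_\alpha
$$
be a functional on jets $G=(g_\alpha)$, given by finite signed measures, that vanishes on every $Jg$. By the Hahn–Banach and Riesz theorems, we need only prove $\Lambda(F)=0$. Put $\nu=\sum_\alpha|\mu_\alpha|$.

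Define the product of a smooth function and a jet by Leibniz's rule, so that $\psi\,Jg=J(\psi g)$. Then
$$
S(\psi)=\Lambda(\psi F)
$$
is a distribution whose support $Z$ lies in $K$. We claim that $Z$ is empty. Taking $\psi=1$ near $K$ then gives $\Lambda(F)=0$.

Suppose that $Z\neq\emptyset$. For $X\in K$ and $t>0$, set
$$
E(X,t)=\sup\left\{\frac{|R_\alpha(X,Y)|}{\|Y-X\|^{k-|\alpha|}}:\ |\alpha|\le k,\ Y\in K,\ 0<\|Y-X\|<t\right\},
$$
where $\sup\emptyset=0$. This function is lower semicontinuous in $X$. For each $X$ it decreases to $0$ as $t\downarrow0$, by $(T_k)$ and the continuity of the components of order $k$. Hence the closed sets $\{X\in Z:E(X,1/j)\le1\}$ cover $Z$. Baire's theorem gives an open ball $B$ meeting $Z$, and $t_0\in(0,1]$, such that
$$
E(X,t_0)\le1,\qquad X\in Z\cap B. \tag{2}
$$

Fix $\psi\in C_c^\infty(B)$. Take a smooth partition of unity $(\chi_Q)$ subordinate to open cubes $Q$ of diameter $t$, with overlap bounded independently of $t$ and with $|D^\alpha\chi_Q|\le Ct^{-|\alpha|}$ for $|\alpha|\le k$. Let $t\le t_0$ be so small that every cube meeting $\operatorname{supp}\psi$ lies in $B$. Only cubes meeting both $\operatorname{supp}\psi$ and $Z$ contribute to $S(\psi)=\sum_Q S(\psi\chi_Q)$.

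For such a cube, and for *any* $X\in Q\cap K$, we have
$$
S(\psi\chi_Q)=\Lambda\big(\psi\chi_Q(F-JP_X)\big).
$$
The jet on the right vanishes outside $Q$. By Leibniz's rule, its components are bounded by $C_\psi E(X,t)$. The infimum of $E(\cdot,t)$ over $Q\cap K$ is at most $1$ by (2), so
$$
|S(\psi\chi_Q)|\le C_\psi\,\nu(Q)\inf_{X\in Q\cap K}E(X,t)\le C_\psi\int_{Q\cap K}\min\{1,E(X,t)\}\,d\nu(X).
$$
Summing over the cubes yields
$$
|S(\psi)|\le C'_\psi\int_K\min\{1,E(X,t)\}\,d\nu(X).
$$
The right side tends to $0$ with $t$, by dominated convergence. Thus $S$ vanishes on $B$, contrary to $B\cap Z\ne\emptyset$. Theorem 2.1 is proved. □

## 3. Failure of simultaneous approximation below the Taylor condition

**Theorem 3.1.** Suppose that $d\ge2$, $k\ge2$, $k-1<s<k$ and $0<\theta<(k-s)/s$. Then there exist a connected compact set $K\subset\mathbb R^d$, equal to the closure of its interior, and $f\in C^{k-1}(\mathbb R^d)$ with the following properties.

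(a) The derivatives of $f$ of order $k-1$ are Hölder continuous with exponent $s-k+1$, and vanish on $K$.

(b) There are $c,\varepsilon_0>0$ such that, for $0<\varepsilon<\varepsilon_0$ and all $g\in C^k(\mathbb R^d)$,
$$
\|f-g\|_K\le\varepsilon\quad\Longrightarrow\quad\max_{|\beta|=k}\|D^\beta g\|_K\ge c\,\varepsilon^{-\theta}.
$$

By (a), $f|_K$ belongs to $C^\infty(K)$, with $f_\alpha=0$ for $|\alpha|\ge k-1$. It satisfies the Taylor condition of every order less than $s$, even uniformly. By (b), the $k$th derivatives of FNNs converging to $f$ on $K$ cannot stay bounded. Since $s$ may be arbitrarily close to $k$, this proves necessity in the main result.

For $k=2$, property (a) recalls Whitney's function that is non-constant on a connected critical set [10]. Property (b) requires in addition that the $k$th derivatives control the lower ones across $K$, although $K$ lacks short paths. Zobin [11] found a phenomenon of this kind in the extension problem for domains. Our construction is self-similar and uses polar forms of polynomials [12].

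Put $m=k-1$ and $I=[-1,1]^2$. Let $\Pi_m$ be the space of bivariate polynomials of degree at most $m$, and let $M=\dim\Pi_m$. The *polar form* $B_p(X_1,\dots,X_m)$ of $p\in\Pi_m$ is the unique symmetric function, affine in each argument, with $B_p(X,\dots,X)=p(X)$.

**Lemma 3.2.** There are closed discs $U_{u,l}\subset\operatorname{int}I$, for $1\le u\le M$ and $1\le l\le m$, and a constant $C_0$ such that the following hold for every choice of points $X_{u,l}\in U_{u,l}$.

(i) For $p\in\Pi_m$, we have $\|p\|_I\le C_0\max_u|B_p(X_{u,1},\dots,X_{u,m})|$.

(ii) For $p\in\Pi_m$, $0<r\le1$ and all $u,l$,
$$
|B_p(X_{u,1},\dots,X_{u,m})|\le C_0\,r^{1-m}\|p\|_{X_{u,l}+rI}.
$$

(iii) For $q\in\Pi_{m-1}$ and each $u$, there are homogeneous polynomials $h_l$ of degree $m-1$ such that
$$
q(X)=\sum_{l=1}^m h_l(X-X_{u,l}),\qquad\|h_l\|_I\le C_0\|q\|_I .
$$

**Proof.** If $B_p$ vanishes at all $m$-tuples of distinct points of $\operatorname{int}I$, then $p=0$ by continuity. Hence some $M$ such tuples give a basis of the dual of $\Pi_m$. Statement (i) holds for these tuples, and uniformly for all nearby ones.

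For (ii), expand $p$ about $X_{u,l}$. The polar form of the part of degree $m$ is multilinear in the vectors $X_{u,j}-X_{u,l}$. One of these is zero, so that part contributes nothing. All other coefficients are bounded by $Cr^{1-m}\|p\|_{X_{u,l}+rI}$.

For (iii), let $X_1,\dots,X_m$ be distinct, and let $W$ be a vector for which the numbers $W\cdot X_l$ are distinct. The polynomials $(t-W\cdot X_l)^{m-1}$ form a basis of the univariate polynomials of degree at most $m-1$. So every $(W\cdot X)^j$ with $j\le m-1$ has the required form. Such $W$ are dense, and therefore these powers span $\Pi_{m-1}$. The linear map $(h_l)\mapsto q$ is thus onto. It depends continuously on the tuple, so it has uniformly bounded right inverses near each chosen tuple. □

**Proof of Theorem 3.1.** It suffices to treat $d=2$. For $d>2$, take $K\times[0,1]^{d-2}$ and let $f$ depend on the first two variables only.

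*Step 1. A graph and an inequality.* Put $s'=k/(1+\theta)$, so that $s<s'<k$, and fix $\tau\in(s,s')$. For a large integer $L$, define $r$ by
$$
r^{m-1}/L=r^\tau .
$$
As $L\to\infty$, we have $r\to0$ and $Lr^2=r^{k-\tau}\to0$.

Form a directed graph as follows. Start with vertices $v_0,\dots,v_L$, and join each $v_{i-1}$ to $v_i$ by $M$ paths of $m$ edges each, using new intermediate vertices for every path. Let $e=(i,u,l)$ be the $l$th edge of the $u$th path from $v_{i-1}$ to $v_i$. Denote its initial and final vertices by $e^-$ and $e^+$.

Choose distinct points $X_e\in U_{u,l}\cap3r\mathbb Z^2$. This is possible for large $L$, since $Lr^2\to0$. The squares $I_e=X_e+rI$ are then pairwise disjoint and lie in $\operatorname{int}I$.

Let $(t_v)$ be any family in $\Pi_m$ indexed by the vertices. Apply Lemma 3.2(i) to $t_{v_i}-t_{v_{i-1}}$. In the $u$th polar form, write this difference as a sum along the $u$th path, and apply (ii) to each term on its own square. Summing over $i$ gives
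$$
\|t_{v_L}-t_{v_0}\|_I\le C_1r^{-\tau}\max_e\|t_{e^+}-t_{e^-}\|_{I_e}, \tag{3}
$$
where $C_1=mC_0^2$ is independent of $L$. We now fix $L$ so large that also
$$
C_1r^{k-\tau}\le\tfrac12,\qquad C_0r^\tau\le r^s,\qquad r^\tau/C_1\ge r^{s'}. \tag{4}
$$
From here on, the constants $C$ and $c$ may depend on this fixed configuration.

*Step 2. The set $K$.* Let $a=(-1,0)$, $b=(1,0)$ and $\sigma_e(X)=X_e+rX$. There are pairwise disjoint connected sets $G_v\subset I$, one for each vertex and each a finite union of closed non-degenerate triangles, such that:

- $G_v\cap\partial I$ is $\{a\}$ for $v=v_0$, is $\{b\}$ for $v=v_L$, and is empty otherwise;
- $G_v\cap I_e$ is $\{\sigma_e(a)\}$ for $v=e^-$, is $\{\sigma_e(b)\}$ for $v=e^+$, and is empty otherwise.

To obtain them, draw the graph polygonally and without crossings, with $v_0=a$, $v_L=b$, and everything else in $\operatorname{int}I$. Let each edge cross a small square of its own along the horizontal midline, from left to right. A piecewise linear homeomorphism of $I$ fixing $\partial I$ carries these squares to the $I_e$ without rotating them: shrink them, slide them into place one at a time, and enlarge them. Deleting the parts of the edges inside the squares leaves disjoint polygonal trees. Thicken these slightly, tapering at the contact points.

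Put $G=\bigcup_vG_v$, $K_0=I$ and $K_{j+1}=G\cup\bigcup_e\sigma_e(K_j)$. The $K_j$ form a decreasing sequence of connected compact sets containing $a$ and $b$. Their intersection $K$ is therefore connected, and
$$
K=G\cup\bigcup_e\sigma_e(K).
$$
For a word $w=e_1\cdots e_j$ in the edges, write $|w|=j$, $\sigma_w=\sigma_{e_1}\circ\dots\circ\sigma_{e_j}$ and $I_w=\sigma_w(I)$. Then $K\cap I_w=\sigma_w(K)$. Every point of $K$ lies either in some $\sigma_w(G_v)$ or in an infinite nested sequence of squares $I_w$, but not both. In particular, $K$ is the closure of its interior.

We shall also use
$$
\widehat G_v=G_v\cup\bigcup_{e^-=v}\sigma_e(G_{v_0})\cup\bigcup_{e^+=v}\sigma_e(G_{v_L}).
$$
This is a connected finite union of triangles, and it is a neighbourhood of $G_v$ in $K$.

*Step 3. The function $f$.* We attach polynomials $p_w^-,p_w^+\in\Pi_{m-1}$ to each word, starting with $0$ and $1$ for the empty word. Write $q_w=(p_w^+-p_w^-)\circ\sigma_w$.

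Given $w$, Lemma 3.2(iii) provides, for each $i$ and $u$, a decomposition
$$
\frac{q_w(X)}L=\sum_{l=1}^m h_{(i,u,l)}(X-X_{(i,u,l)}),\qquad\|h_e\|_I\le\frac{C_0}L\|q_w\|_I .
$$
Define polynomials $p_{w,v}\in\Pi_{m-1}$ by
$$
p_{w,v_0}=p_w^-,\qquad(p_{w,e^+}-p_{w,e^-})(\sigma_w(X))=h_e(X-X_e).
$$
This is consistent, because all paths from $v_{i-1}$ to $v_i$ give the same increment. Moreover $p_{w,v_L}=p_w^+$. Continue the recursion with $p_{we}^\pm=p_{w,e^\pm}$.

By homogeneity, $q_{we}=r^{m-1}h_e$. Hence $\|q_{we}\|_I\le r^s\|q_w\|_I$ by (4). On the other hand, (3) with $t_v=p_{w,v}\circ\sigma_w$, together with (4), gives $\max_e\|q_{we}\|_I\ge r^{s'}\|q_w\|_I$. Therefore
$$
r^{s'j}\le\max_{|w|=j}\|q_w\|_I\le r^{sj}. \tag{5}
$$

For $X\in\sigma_w(G_v)$, put $P_X=p_{w,v}$. These definitions agree at the contact points, and $P_X=p_{w,v}$ throughout $\sigma_w(\widehat G_v)$. For $X$ in an infinite nested sequence of squares, let $P_X$ be the limit of $p_w^-$ along that sequence.

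To see that the limit exists, note that $\|p_{w',v}-p_{w'}^-\|_{I_{w'}}\le Cr^{s|w'|}$ by (5). If $w'$ extends $w$, every $p\in\Pi_{m-1}$ satisfies
$$
\|p\|_{I_w}\le Cr^{-(m-1)(|w'|-|w|)}\|p\|_{I_{w'}} .
$$
Since $s>m-1$, summing a geometric series proves convergence and gives
$$
\|P_X-p_w^-\|_{I_w}\le Cr^{s|w|},\qquad X\in K\cap I_w. \tag{6}
$$

Let $X,Y\in K$ with $P_X\ne P_Y$, and let $w$ be the longest word with $X,Y\in I_w$. If one of the two points lies in some $\sigma_w(G_v)$, the other lies outside $\sigma_w(\widehat G_v)$. Otherwise they lie in different squares $I_{we}$. In both cases $\|X-Y\|\ge cr^{|w|}$. By (6) and the equivalence of norms on $\Pi_m$,
$$
|D^\alpha(P_X-P_Y)(Y)|\le C\|X-Y\|^{s-|\alpha|},\qquad X,Y\in K,\quad|\alpha|\le m. \tag{7}
$$

The Hölder form of Whitney's extension theorem [13, Chapter VI, Theorem 4] states that a bounded field in $\Pi_m$ satisfying (7) consists of the Taylor polynomials of degree $m$ of some $f\in C^m(\mathbb R^2)$ whose $m$th derivatives are Hölder continuous with exponent $s-m$. Our $P_X$ have degree at most $m-1$, so (a) holds.

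*Step 4. An inequality for smooth functions.* Let $g\in C^k(\mathbb R^2)$ and $H=\max_{|\beta|=k}\|D^\beta g\|_K$. Denote by $T_Xg$ the Taylor polynomial of $g$ of degree $m$ at $X$. We have
$$
\frac{\partial}{\partial x_i}T_Xg(Y)=\sum_{|\alpha|=m}\frac{D^{\alpha+\mathbf e_i}g(X)}{\alpha!}(Y-X)^\alpha .
$$
Any two points of $\widehat G_v$ are joined within that set by a polygonal path of bounded length. Integrating along it gives
$$
\|T_Xg-T_Yg\|_I\le CH,\qquad X,Y\in\widehat G_v. \tag{8}
$$

Put $\delta(g)=\|T_bg-T_ag\|_I$ and $g_w=r^{-k|w|}g\circ\sigma_w$. The $k$th derivatives of the $g_w$ are bounded on the convex set $I$, uniformly in $w$. Hence $\delta^*=\sup_w\delta(g_w)$ is finite. On $K$ these derivatives are bounded by $H$, since $\sigma_w(K)\subset K$.

Choose $Y_v\in G_v$ with $Y_{v_0}=a$ and $Y_{v_L}=b$, and set $t_v=T_{Y_v}g$. Since $\sigma_e(a)\in G_{e^-}$ and $\sigma_e(b)\in G_{e^+}$, inequality (8) gives
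$$
\|t_{e^+}-t_{e^-}\|_{I_e}\le CH+r^k\delta(g_e).
$$
By (3) and (4), it follows that $\delta(g)\le CH+\delta^*/2$. The same argument applies to each $g_w$, with the same constant. Thus $\delta^*\le CH+\delta^*/2$, and so
$$
\delta(g\circ\sigma_w)\le Cr^{k|w|}H\qquad\text{for every }w. \tag{9}
$$

*Step 5. Proof of* (b). Suppose that $\|f-g\|_K\le\varepsilon$, and let $|w|=j$. On $G_{v_0}$, the function $f\circ\sigma_w$ equals $p_w^-\circ\sigma_w$. By (8) applied to $g_w$, the function $g\circ\sigma_w$ differs there from $T_a(g\circ\sigma_w)$ by at most $Cr^{kj}H$. As $G_{v_0}$ has interior points, $\|\cdot\|_{G_{v_0}}$ is a norm on $\Pi_m$, and hence
$$
\|p_w^-\circ\sigma_w-T_a(g\circ\sigma_w)\|_I\le C(\varepsilon+r^{kj}H).
$$
The same estimate holds for $p_w^+$ and $b$. Combining both with (9) and (5), we obtain a constant $C_2$ such that
$$
r^{s'j}\le C_2(\varepsilon+r^{kj}H),\qquad j=0,1,2,\dots .
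$$
For $\varepsilon<1/(2C_2)$, take the largest $j$ with $r^{s'j}\ge2C_2\varepsilon$. Then $r^{s'j}<2C_2r^{-s'}\varepsilon$. Since $k-s'=\theta s'$,
$$
H\ge\frac{(r^{s'j})^{-\theta}}{2C_2}\ge c\,\varepsilon^{-\theta}.
$$
Theorem 3.1 is proved. □

**Remark.** The bound $(k-s)/s$ on $\theta$ cannot be raised. Let $f$ satisfy (a), and convolve it at scale $t$ with a smooth compactly supported kernel of integral one whose moments of orders $1,\dots,k-1$ vanish. The error is $O(t^s)$, and the $k$th derivatives are $O(t^{s-k})$. By (1), FNNs therefore reach error $\varepsilon$ with $k$th derivatives of size $O(\varepsilon^{-(k-s)/s})$ on $K$.

## 4. Errors of the approximation on a compact set

We now show that Theorem 2.1 admits no error estimate independent of $K$. For merely continuous functions, arbitrarily slow convergence is known [14]. Here the function is infinitely differentiable.

**Theorem 4.1.** Suppose that $d\ge2$ and $\varepsilon_n\to0$. Then there exist a closed topological ball $K\subset\mathbb R^d$ and $f\in C^\infty(K)$, satisfying $(T_k)$ for every $k$, such that for all sufficiently large $n$,
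$$
\|f-N\|_K\ge\varepsilon_n\qquad\text{for every }\varphi:\mathbb R\to\mathbb R\text{ and every }N\in\mathcal N_{\varphi,n}.
$$

**Proof.** By taking a product with a cube, we may again assume $d=2$.

We first construct, for each $n$, finitely many disjoint closed squares marked with signs $\pm1$, such that every network with $n$ neurons differs from the marking by at least $1$ somewhere. We use the familiar mixed differences that annihilate sums of ridge functions (see [15]).

For unit vectors $u=(u_1,\dots,u_n)$, the $2^n$ points
$$
X_A(u)=\sum_{i\in A}3^{-i}u_i,\qquad A\subset\{1,\dots,n\},
$$
are distinct. Centre disjoint squares at them, with signs $(-1)^{|A|}$. The same squares contain the points $X_A(u')$ for $u'$ near $u$. By compactness, finitely many such families serve for all $u$. Shrink and translate these families so that they are mutually disjoint.

Given a network $N$, choose $u_i\perp W_i$. For suitable $X_0$ and $\lambda>0$, each point $X_0+\lambda X_A(u)$ lies in a square with sign $(-1)^{|A|}$. However,
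$$
\sum_A(-1)^{|A|}N(X_0+\lambda X_A(u))=0 .
$$
So the error is at least $1$ at one of these points.

Now put $\delta_j=2^{-j^2}$, and choose $n_1<n_2<\cdots$ with $\varepsilon_n\le\delta_{j+1}$ for $n\ge n_j$. In the interior of
$$
V_j=[2^{-j},2^{1-j}]\times[-2^{-j},2^{-j}]
$$
place a scaled copy of the marked family for $n_j$ neurons. Let $f$ be $\delta_j$ times the marking. Join the point $(2^{1-j},0)$, the successive squares, and the point $(2^{-j},0)$ into a simple chain, using disjoint polygonal arcs through the interior of $V_j$. Put $f=0$ near the two end points.

We extend $f$ along an arc whose ends carry the values $c$ and $c'$. Inside a small square around a straight piece of the arc, replace that piece by a serpentine with $J$ forward passes and $J-1$ return passes. Let $\eta$ be a fixed smooth step from $0$ to $1$ in the forward direction, constant near both ends of the passes. Near the $i$th forward pass, set
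$$
f=c+\frac{c'-c}{J}(i-1+\eta).
$$
Keep $f$ locally constant near the rest of the arc. Then $f$ is smooth near the arc. For large $J$, all its derivatives of orders $0,\dots,j$ are bounded by $\delta_j$.

Thicken the arcs to sufficiently thin strips. Let $K$ be the union of all the squares, the strips and the origin. This is a closed topological disc. Near any point of $K$ other than the origin, $f$ is the restriction of a smooth function. On $K\cap V_j$ we have $\|Y\|\ge2^{-j}$ and $|D^\alpha f(Y)|\le2^{-j^2}$ for $j\ge|\alpha|$. Setting $f_\alpha(0)=0$ therefore gives $(T_k)$ for every $k$.

Finally, if $n_j\le n<n_{j+1}$, the squares in $V_{j+1}$ force $\|f-N\|_K\ge\delta_{j+1}\ge\varepsilon_n$. Theorem 4.1 is proved. □
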